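# Catapult or Collapse: The large learning rate phases of wide ReLU networks on orthogonal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide networks trained with the square loss are believed to have three phases, indexed by the product $c$ of the learning rate and the initial curvature. Training is lazy for $c<2$, converges after a loss spike (a "catapult") for $2<c<c_{\max}$, and diverges beyond. We determine the phases for every $c>2$ for two-layer ReLU networks of polynomial width on many orthonormal inputs. There is no divergent phase and no $c_{\max}$. With probability tending to one, gradient descent either catapults to zero loss or collapses to a network whose output weights all have one sign. An explicit planar map decides which. Zero loss has probability tending to one for $2<c\le3$, and probability bounded away from zero for every $c$. Collapse has probability bounded away from zero for every $c\ge4$. The convergence results also cover random inputs of high dimension.

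## 1 Introduction

The learning rate decides whether a wide network behaves like a kernel method. Let $\lambda$ be the top eigenvalue of the neural tangent kernel (NTK) at initialization. For learning rates $\eta<2/\lambda$, gradient descent (GD) stays close to its linearization and reaches zero loss [6, 8]. Above this value the linearization diverges, but the network often does not. Its loss spikes, its curvature falls, and training resumes.

Lewkowycz et al. [9] named this the catapult phase. They proposed that it ends at a maximal learning rate $c_{\max}/\lambda$, above which the loss diverges. They derived $c_{\max}=4$ for a linear network and conjectured $c_{\max}\approx12$ for ReLU networks. A theory for general nonlinear networks has remained open [17], since during the spike a constant fraction of the activations can change. We ask two questions.

> *Does a ReLU network with many examples reach zero loss when $\eta\lambda$ exceeds 2 by a constant factor?*

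> *Is there a maximal value of $\eta\lambda$, and what happens beyond it?*

We answer both for orthonormal inputs, a standard model of high-dimensional data [2, 13].

**Contributions.** First, we introduce a planar map that describes the spike, and we classify its orbits. Apart from isolated exceptions, each orbit either survives or collapses (Theorem 3.1).

Second, we prove that this classification gives the outcome of GD on the actual network over an infinite horizon (Theorem 4.1). The initialization is standard, both layers are trained, and width $n^3$ suffices for $n$ examples.

Third, we deduce the phase diagram (Corollary 4.1). A catapult phase exists on a window of constant size. Failure begins below $\eta\lambda=4$, takes the form of collapse rather than divergence, and is never certain.

**Related Work.** Two lines of work are closest.

*Catapults.* Zhu et al. [17] prove a catapult for the quadratic approximation of a ReLU network, with one example or one-dimensional inputs. Meltzer, Chen and Liu [11] give sufficient conditions based on the weight norm, including $2<\eta\lambda<4$ for a ReLU network with one example. They also observe that catapults make activations sparse. Gess and Heydecker [7] analyze stochastic spikes in a simplified shallow model. Nguyen et al. [12] find catapults and a dead region for a minimal ReLU classifier.

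*Low-dimensional descriptions of large steps.* Self-stabilization [4] and convergence near flat minima [10] are local theories. Chen et al. [3] reduce quadratic regression on orthogonal data to a cubic map. Ahn et al. [1] study a planar "mean model", built from the Gaussian-smoothed ReLU, for a network with a trained bias and the logistic loss. Our map uses the same smoothed ReLU, although our network has no bias. In our map the accumulated loss lowers the effective stepsize. Its first analysis (Lemmas 3.1 and 3.2(a)) uses the two-stage argument for loss-driven stepsizes of Wu, Xie, Du and Ward [16], which builds on [15].

**Notation.** We write $\mathbb E_r$ and $\mathbb E_i$ for empirical averages over neurons and examples. Inner products and norms $\|\cdot\|$ of vectors and matrices are normalized in the same way, so the all-ones vector $\mathbf 1$ has norm one. An $m\times n$ matrix $h$ has rows $h_r$ and acts by $(hx)_r=\mathbb E_i h_{ri}x_i$ and $(h^*A)_i=\mathbb E_r h_{ri}A_r$. Its operator norm satisfies $\|h\|_{\rm op}\le\|h\|$. For $x\in\mathbb R^n$, let $\bar x=\mathbb E_ix_i$, $\Pi x=\bar x\mathbf 1$ and $P=I-\Pi$. A superscript $+$ denotes the next iterate, and $Z$ is standard Gaussian with density $\varphi$.

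## 2 The Threshold Map

Consider the network and loss
$$f(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r(w_r\cdot x)_+,\qquad L=\frac12\sum_{i=1}^n(f(x_i)-y_i)^2 .$$
We initialize $w_r\sim N(0,I)$ and $a_r\sim{\rm Unif}\{\pm1\}$ independently. Both layers are trained by GD, with the derivative of the ReLU at zero set to zero. Throughout, $c>2$ is fixed and
$$\eta=k/n,\qquad k=2\pi c,\qquad \Lambda=(c-1)^2 .$$

Let $\Gamma=(x_i\cdot x_j)$, acting by ordinary matrix multiplication. Put $z_{ri}=w_r\cdot x_i$, $h=z_+$, $A=a/\sqrt n$ and $e_i=(f(x_i)-y_i)/\sqrt{mn}$. Then $L=mn^2\|e\|^2/2$, and GD reads
$$e=h^*A-\frac{y}{\sqrt{mn}},\qquad A^+=A-k\,he,\qquad z_r^+=z_r-kA_r\,\Gamma\big(1\{z_r>0\}\odot e\big).\tag{1}$$
For bounded $\Gamma$, the top NTK eigenvalue $\lambda_t$ satisfies
$$\eta\lambda_t=k\|h_t\|_{\rm op}^2+O(\|A_t\|^2).\tag{2}$$
Under Assumption 4.1 below, $\eta\lambda_0\to c$ in probability.

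To motivate the map, define
$$p(\beta)=\Pr(Z>\beta),\qquad s(\beta)=\mathbb E(Z-\beta)_+,\qquad q(\beta)=\mathbb E(Z-\beta)_+^2,\qquad \mu(\beta)=k\,s(\beta)^2 .$$
Suppose $\Gamma=I$, every $A_r$ equals $\alpha$, and $h=(z_0-\beta)_+$. Then $e\approx\alpha s\mathbf 1$. One step multiplies $\alpha$ by about $1-\mu$ and lowers every active preactivation by about $k\alpha^2s$. With $u=\alpha^2$, this suggests the **threshold map**
$$u^+=(1-\mu(\beta))^2u,\qquad \beta^+=\beta+k\,s(\beta)\,u.\tag{3}$$
Here $us^2$ is the rescaled loss. The threshold $\beta$ accumulates this loss, and so the effective stepsize $\mu$ falls from $\mu(0)=c$.

## 3 Catapults in the Threshold Map

Along an orbit we write $\mu_j=\mu(\beta_j)$, and likewise $s_j$ and $q_j$.

**Lemma 3.1 (Orbits Leaving the Origin).** *For each $\omega>0$ there is exactly one orbit $(u_j,\beta_j)_{j\in\mathbb Z}$ of (3) with $\beta_j\to0$ and $\Lambda^{-j}u_j\to\omega$ as $j\to-\infty$. Its points are real analytic in $\omega$, and $\mu_j<2$ for all large $j$.*

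We call $\omega$ the *seed*. Multiplying the seed by $\Lambda$ shifts the index by one. Since $u_j$ is eventually nonincreasing, there are three possibilities as $j\to\infty$:

- The orbit *survives* if $\beta_j\to\beta_\infty<\infty$.
- It *collapses* if $\beta_j\to\infty$ and $u_j\to u_\infty>0$.
- It is *critical* if $\beta_j\to\infty$ and $u_j\to0$.

Let $\mathcal S_c$ and $\mathcal C_c$ be the sets of surviving and collapsing seeds. Membership in either can be certified in finitely many steps. Put $F(\mu)=-\log(1-\mu)/\mu$.

**Lemma 3.2 (Two Tests).**

**(a)** *An orbit survives if and only if $u<(1-\mu/2)\,q$ at some index. The limit $\beta_\infty$ is continuous on $\mathcal S_c$.*

**(b)** *An orbit collapses if and only if $\mu<1$ and $u>F(\mu)\,q$ at some index.*

**Theorem 3.1 (Classification of Seeds).**

**(a)** *The sets $\mathcal S_c$ and $\mathcal C_c$ are open, and the critical seeds have no accumulation point in $(0,\infty)$.*

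**(b)** *The set $\mathcal S_c$ is nonempty for every $c>2$.*

**(c)** *If $2<c\le3$, then $\mathcal S_c=(0,\infty)$.*

**(d)** *There is $c_0<4$ such that $\mathcal C_c$ is nonempty for every $c>c_0$.*

The proofs are in Appendix A. Part (b) holds because an orbit that lands near $\mu=1$ loses almost all of its amplitude in one step, however large $c$ is.

## 4 Catapults in Two-Layer Networks

We let $n\to\infty$ under the following assumption.

**Assumption 4.1.** *The data satisfy $\|\Gamma-I\|_{\rm op}\le n^{-2/3}$ and $|y_i|\le1$. The width satisfies $m\ge n^3$ and $\log m=n^{o(1)}$.*

Independent uniform unit vectors in dimension at least $Cn^{7/3}$ meet the condition on $\Gamma$ with high probability.

The seed of a run is read from its mean initial residual. Let $\omega_0=2\pi\bar e_0^{\,2}$, and let $t_*$ be the integer for which $\omega_*=\omega_0\Lambda^{t_*}$ lies in $[1,\Lambda)$.

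**Theorem 4.1 (Catapult or Collapse).** *Under Assumption 4.1, let $(u_j,\beta_j)$ be the orbit with seed $\omega_*$. For each fixed $j$, the difference $2L_{t_*+j}/(mn^2)-u_js_j^2$ tends to zero in probability. With probability $1-o(1)$, the seed is not critical and the following hold.*

**(a)** *If $\omega_*\in\mathcal S_c$, the weights converge and $L_t\to0$ geometrically. For all large $t$,*
$$\eta\lambda_t=\mu(\beta_\infty)+o(1),\qquad \|h_t-(z_0-\beta_\infty)_+\|=o(1).$$

**(b)** *If $\omega_*\in\mathcal C_c$ and $\Gamma=I$, the weights stay bounded, and from some time on all $a_r$ have one common, fixed sign. Each prediction $f(x_i)$ converges to $y_i$ or to $0$. It converges to $0$ whenever $y_i$ has the opposite sign.*

In case (a), the network acts as if it had learned the bias $-\beta_\infty$. This accounts for both the lower curvature and the sparser features.

**Corollary 4.1 (Phase Diagram).** *Under Assumption 4.1, let $\Gamma=I$ and let labels of both signs occur. Let $\pi_n$ be the probability that $L_t\to0$.*

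**(a)** *For every $c>2$, with probability $1-o(1)$ the weights stay bounded and $\lim_tL_t\le\frac12\sum_iy_i^2$.*

**(b)** *We have $\pi_n=\Pr\big((Z-\sqrt{2\pi}\,\bar y)^2/(mn)\in\mathcal S_c\big)+o(1)$.*

**(c)** *If $2<c\le3$, then $\pi_n\to1$. For every $c>2$, $\liminf\pi_n>0$.*

**(d)** *For every $c>c_0$, and in particular every $c\ge4$, $\limsup\pi_n<1$.*

*Part (c) needs only Assumption 4.1.*

For $c\ge4$, therefore, the learning rate and the initial curvature do not determine whether training succeeds.

The proofs are in Appendix B. The main difficulty comes after the spike. The map (3) tracks $h$ only to accuracy $n^{-1/2}$, which is also the size of its smallest singular value. To restart a kernel argument, we show that the leading errors are symmetric across examples and so affect only the fastest direction.

## Broader Impact

A learning rate can be too large without causing divergence, and one successful run does not certify it. Our results have three limits. Collapse is proved only for exactly orthonormal inputs. The first value of $c$ at which it occurs is located only within $[3,4)$. We also do not treat widths exponential in $n$, for which rare neurons may change the outcome.

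# Appendix

- Appendix A: Proofs for the threshold map
- Appendix B: Proofs for two-layer networks
- Appendix C: Technical lemmas

## A The Threshold Map

We have $q'=-2s$, $s'=-p$ and $s^2\le pq$. The functions $s$ and $q$ are log-concave, being tail integrals of log-concave functions. With $\Delta=\beta^+-\beta$, the map satisfies
$$s\Delta=\mu u,\qquad u^+-u=(\mu-2)\,s\,\Delta.\tag{4}$$

### A.1 Proof of Lemma 3.1

An orbit with the stated asymptotics has $\beta_j=O(\Lambda^j)$ as $j\to-\infty$, and it solves
$$u_j=\omega\Lambda^j\prod_{l<j}\frac{(1-\mu_l)^2}{\Lambda},\qquad \beta_j=\sum_{l<j}ks_lu_l .$$
Substitute the first equation into the second. This defines a holomorphic map on the unit ball of complex sequences with norm $\sup_{j\le0}\Lambda^{-j}|\beta_j|$. Its size and Lipschitz constant are $O(|\omega|)$. For small $\omega$, the contraction principle gives existence, uniqueness and analyticity. Iterating (3) and shifting the index covers all $j$ and $\omega$.

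If $\mu_j\ge2$ for all $j$, then $u_j$ is positive and nondecreasing, and $s_j\ge\sqrt{2/k}$. Hence $\beta_j\to\infty$ and $\mu_j\to0$, a contradiction. Since $\mu_j$ is nonincreasing, the last claim follows. ∎

### A.2 Proof of Lemma 3.2

Both tests eventually hold on orbits of the corresponding type, by the definitions and Lemma 3.1. We prove sufficiency.

**(a)** If $\mu_j<2$, convexity of $q$ and (4) give, for $l\ge j$,
$$q_l-q_{l+1}\le2\mu_lu_l\le\frac{u_l-u_{l+1}}{1-\mu_j/2}.$$
Thus $q_j\ge\lim_l q_l\ge q_j-u_j/(1-\mu_j/2)$. This proves the test, and taking $j$ large proves continuity.

**(b)** Let $\varrho=u/q$. Log-concavity and $s^2\le pq$ give
$$q^+\le q\,e^{-2\mu\varrho},\qquad \mu^+\le\mu\,e^{-2\mu\varrho}.$$
Suppose $\mu<1$ and $F(\mu)\le(1-\epsilon)\varrho$. Then $\varrho^+\ge\varrho\,e^{2\epsilon\mu\varrho}$. As $F$ is increasing, the hypothesis persists.

At steps with $\mu\varrho\le1$, we get $1/\varrho-1/\varrho^+\ge(1-e^{-2\epsilon})\mu$. At the other steps, $\mu^+\le e^{-2}\mu$. Hence $\sum\mu_l<\infty$ over the forward orbit, which implies collapse. ∎

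### A.3 Proof of Theorem 3.1

We prove (b) first, since (a) uses it.

**Part (b).** An orbit with $\mu_j\ge1$ for all $j$ survives. Otherwise $\mu_j<1$ for some $j$. As the seed tends to zero, this $\mu_j$ tends to $c$. So some seed has $\mu_j=1$. Its orbit has $u_{j+1}=0$ and survives.

**Part (a).** Openness follows from Lemma 3.2. We show that critical orbits end on an analytic curve.

*Step 1: an invariant curve.* Fix a small $\epsilon>0$, then a large $b$, and let
$$\Omega=\{\beta\in\mathbb C:\ {\rm Re}\,\beta>b,\ |{\rm Im}\,\beta^2|<1/2\}.$$
The functions $p,s,q$ equal $\varphi(\beta)\int_0^\infty x^le^{-\beta x-x^2/2}dx$ for $l=0,1,2$. Hence, uniformly as ${\rm Re}\,\beta\to\infty$ with ${\rm Im}\,\beta^2$ bounded,
$$p\sim\varphi/\beta,\qquad s\sim\varphi/\beta^2,\qquad q\sim2\varphi/\beta^3,\qquad \arg\mu=-{\rm Im}\,\beta^2+o(1).$$

Let $\mathcal U$ be the set of holomorphic functions $U$ on $\Omega$ that are real on the real axis and satisfy $|U/q-1|\le\epsilon$. It is convex, and compact by Montel's theorem. For $U\in\mathcal U$, the step $\beta^+=\beta+ks(\beta)U(\beta)$ satisfies
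$$\beta^+-\beta=\frac{2\mu}{\beta}(1+O(\epsilon)),\qquad q(\beta^+)=q-2\mu U+O(|\mu^2q|).$$
This step increases ${\rm Re}\,\beta$. It changes $\beta^2$ by $4\mu(1+O(\epsilon))$, which moves ${\rm Im}\,\beta^2$ toward zero when $|{\rm Im}\,\beta^2|\ge1/4$. So it maps $\Omega$ into itself, and
$$|q(\beta^+)|\le(1-|\mu|)\,|q(\beta)|.\tag{5}$$

Let $R(u,\beta)$ be the change of $u-q(\beta)$ under (3). The expansion above gives $R(U(\beta),\beta)=O(|\mu^2q|)$. Iterate the step from $\beta_0=\beta$ and set
$$(\mathcal TU)(\beta)=q(\beta)-\sum_{j\ge0}R(U(\beta_j),\beta_j).$$
By (5), $\sum_j|\mu_jq_j|\le|q(\beta)|$. Hence $|\mathcal TU/q-1|\le C\sup_\Omega|\mu|\le\epsilon$.

The tail of the series from index $j$ is $O(|q_j|)$. It tends to zero uniformly, by (5) and $|\mu|\ge|q|^2$. Thus $\mathcal T$ is a continuous self-map of $\mathcal U$. The Schauder–Tychonoff theorem gives a fixed point $U$. Subtracting the fixed point equations at $\beta$ and $\beta^+$ shows that the graph $u=U(\beta)$ is invariant under (3). Real orbits on this graph are critical.

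*Step 2: every critical orbit lies on the curve.* Take a critical orbit and an index with $\beta_j>b+1$. Both tests fail, so $u/q=1+O(\mu)$ from this index on. Put $D=u-U(\beta)$. Invariance and the mean value theorem give
$$D^+=D\,\big[(1-\mu)^2-ks\,U'(\tilde\beta)\big],\qquad \tilde\beta=\beta+O(\mu/\beta).$$
Cauchy's estimate for $U-q$ on a disc of radius $1/(8\tilde\beta)$ yields $U'(\tilde\beta)=-2s(1+O(\epsilon))$. So $|D^+|\ge(1-\mu/2)|D|$, whereas $q^+\le(1-\mu)q$.

A critical orbit has $\sum\mu_l=\infty$, and its ratio $|D|/q$ is bounded. Therefore $D_j=0$.

*Step 3: discreteness.* Near a critical seed, the critical set is now the zero set of the analytic function $u_j-U(\beta_j)$, for one large $j$. So every critical seed is isolated or interior. The accumulation points of the critical set thus form an open and closed subset of $(0,\infty)$. By part (b), this subset is empty.

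**Numerical values.** The remaining parts use the following values, rounded to four decimals. They follow from $s=\varphi-\beta p$ and $q=p-\beta s$.

| $\beta$ | 0.075 | 0.15 | 0.41 | 0.6 | 0.73 | 0.76 |
|---|---|---|---|---|---|---|
| $s$ | .3626 | .3284 | .2270 | .1687 | .1358 | .1289 |
| $q$ | | | | .1730 | .1336 | .1257 |

**Part (c).** Let $c\le3$. Summing (4) gives $u_j\le s(0)\beta_j$. With $x=\beta/s(0)$, log-concavity gives $\mu\le3e^{-x}$. The AM–GM inequality gives $3e^{-x}-1\le2e^{-3x/2}$. The variable $u$ increases only when $\mu>2$, and then
$$u^+\le4s(0)^2xe^{-3x}\le\frac{2}{3\pi e}<0.08 .$$
So $u_j<0.08$ for all $j$.

If $\mu$ never falls below 1, the orbit survives. Otherwise let $j$ be the last index with $\mu_j\ge1$. Then $\beta_j\le0.41$. Since $\beta+1.51s(\beta)$ is increasing on $[0,\infty)$,
$$\beta_{j+1}\le0.41+1.51\,s(0.41)<0.76 .$$
If $\beta_{j+1}\le0.6$, then $(1-\mu/2)q>0.086$ at index $j+1$. If not, then $\mu_{j+1}<0.54$ and $(1-\mu/2)q>0.09$. In both cases Lemma 3.2(a) applies.

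**Part (d).** Let $c\ge4$, so that $\mu(0.15)>2.71$. By Lemma 3.1 and continuity, some seed has $\beta_0=0.15$. On $[0,0.15]$, the function $(\mu-2)s$ is positive, decreasing and convex. By (4) and Jensen's inequality,
$$u_0\ge\int_0^{0.15}(\mu-2)s\,d\beta\ge0.15\,(\mu(0.075)-2)\,s(0.075)>0.0708 .$$
Hence $u_1>0.207$ and $\beta_1>0.15+0.58\,(c/4)\ge0.73$. Since $p/s\ge1.25$ on $[0,\infty)$,
$$\mu_1\le2\pi c\,s(0.73)^2e^{-1.45(c/4-1)}<0.47 .$$
Also $u_1/q_1>1.5>F(1/2)$, so Lemma 3.2(b) applies. These bounds are continuous in $c$ and strict at $c=4$, so the conclusion persists slightly below 4. ∎

## B Two-Layer Networks

Put $\xi=n^{-1/2}$, so that $\|\Gamma-I\|_{\rm op}\le\xi^{4/3}$. The notation $\widetilde O$ hides powers of $\log m$, which are $n^{o(1)}$. The letter $\kappa$ denotes positive constants.

Write $z_{r,0}=\Gamma^{1/2}g_r$, where the $g_{ri}$ are independent standard Gaussians. Define the $m\times n$ matrices $H_\beta=(g-\beta)_+$ and $D_\beta=1\{g>\beta\}$, and let $J$ be the all-ones matrix. From (1),
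$$e^+=e-k\,h^*he+(h^+-h)^*A^+,\qquad \|h_r^+-h_r\|\le2k|A_r|\,\|e\|.\tag{6}$$

### B.1 Reduction to a deterministic sequence

We work on the event of Lemma C.1. There, $\mathbb E_ih_{ri,0}=s(0)+o(1)$ uniformly in $r$. The central limit theorem for the signs $a_r$ shows that $\sqrt{2\pi}\,\mathbb E_if_0(x_i)$ is asymptotically standard Gaussian. Hence the Kolmogorov distance between $mn\omega_0$ and $(Z-\sqrt{2\pi}\bar y)^2$ tends to zero.

The logarithm of the latter variable is tight and has bounded density, uniformly in $\bar y$. The logarithms of the critical seeds form a discrete periodic set. Also $\mathbb E\,mn\|e_0\|^2=O(1)$. So, with limiting probability arbitrarily close to one when $\epsilon_0$ is small,
$$\epsilon_0\le\sqrt{mn}\,|\bar e_0|\le\sqrt{mn}\,\|e_0\|\le1/\epsilon_0,$$
and $\omega_*$ is at distance at least $\epsilon_0$ from every critical seed.

By compactness, it suffices to prove the conclusions along any deterministic sequence of such initializations for which $\omega_*\to\omega$. The limit $\omega$ is not critical, so $\omega_*$ eventually has the same type as $\omega$. From now on $(u_j,\beta_j)$ is the orbit of $\omega$. Constants may depend on $c$, $\epsilon_0$ and $\omega$.

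### B.2 Growth and tracking

Let $\tau$ be the first time with $|\bar e_t|\ge\xi$, and put $\alpha_t=\mathbb E_rA_{r,t}$.

**Lemma B.1 (Linear Growth).** *We have $\tau=O(\log m)$. Up to time $\tau$, every neuron satisfies $|A_r|=O(\xi)$ and $\|h_r-h_{r,0}\|=O(\xi^2)$. Moreover,*
$$\|A_\tau-A_0-\alpha_\tau\mathbf 1\|=O(\xi^2),\qquad \alpha_\tau^2=(1+o(1))\,\omega_0\Lambda^\tau\asymp\xi^2 .$$

*Proof.* We show by induction, up to time $\tau$, that $\|e_t\|\le2\epsilon_0^{-2}|\bar e_t|$ and that $|\bar e_t|$ grows by a factor at least $c/2$ per step.

If this holds through $t<\tau$, then $\sum_{l\le t}\|e_l\|=O(\xi)$. Equations (1) and (6) give the bounds on each neuron through time $t+1$. By Lemma C.1, $\|h_t-s(0)J\|_{\rm op}=O(\xi)$, so
$$e_{t+1}=e_t-c\,\bar e_t\mathbf 1+O(\xi\|e_t\|).$$
Thus $\bar e_{t+1}=(1-c+O(\xi))\bar e_t$ and $\|Pe_{t+1}\|\le\|e_0\|+O(\xi|\bar e_{t+1}|)$. This closes the induction.

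It follows that $\tau=O(\log m)$ and $\bar e_\tau=(1+o(1))(1-c)^\tau\bar e_0$. Summing the updates gives
$$A_\tau-A_0=-ks(0)\sum_{t<\tau}\bar e_t\,\mathbf 1+O(\xi^2)=\frac{\bar e_\tau}{s(0)}\mathbf 1+O(\xi^2).$$
Finally, $\alpha_0=\widetilde O(\xi^3)$ by Lemma C.1. ∎

Set $b_t=0$ for $t\le\tau$, and $b_{t+1}=b_t+ks(b_t)\alpha_t^2$ for $t\ge\tau$. In the rest of this appendix, $p,s,\mu$ without arguments are evaluated at $b_t$.

**Lemma B.2 (Tracking).** *Suppose $\tau\le t=\widetilde O(1)$ and $\sum_{\tau\le l<t}|\alpha_l|=O(1)$. Then, uniformly in $r$,*
$$|A_{r,t}-\alpha_t|+\|h_{r,t}-(g_r-b_t)_+\|=\widetilde O(\xi),$$
$$\|e_t-s\alpha_t\mathbf 1\|+|\alpha_{t+1}-(1-\mu)\alpha_t|=\widetilde O(\xi)(|\alpha_t|+\xi).\tag{7}$$

*Proof.* Let $\delta_t$ be $\xi\log^3m$ plus the maximum over $r$ of the first left-hand side. By Lemma B.1, $\delta_\tau=\widetilde O(\xi)$. Assume $\delta\le1$ and $\alpha=O(1)$, and put $\theta=\delta(|\alpha|+\delta)$.

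Lemma C.1 gives $\|h-sJ\|_{\rm op}=O(\delta)$, so $\|e-s\alpha\mathbf 1\|=O(\theta)$. Each row of $h$ has mean $s+O(\delta)$ and norm $O(1)$. Hence $A_r^+=A_r-\mu\alpha+O(\theta)$, and averaging gives $\alpha^+=(1-\mu)\alpha+O(\theta)$.

Apply Lemma C.2 with $x=kA_re_i$ and $x^\circ=ks\alpha^2$, and with $x'$ the contribution of $\Gamma-I$. The error in each row of $h$ grows by $O(\theta)$. Therefore
$$\delta^+\le\delta\,(1+C|\alpha|+C\delta),$$
and induction proves the lemma. ∎

We can now identify the orbit. While $\alpha_t^2$ is below a small constant, (7) shows inductively that $|\alpha_t|$ grows geometrically and $b_t=O(\alpha_t^2)$. In that range,
$$\alpha_{t+1}^2=\Lambda\alpha_t^2\big(1+O(\alpha_t^2)+\widetilde O(\xi)\big),\qquad\text{so}\qquad \alpha_t^2=\omega_0\Lambda^t\exp\big(O(\alpha_t^2)+o(1)\big).$$
Every subsequential limit of the sequence shifted by $t_*$ therefore has the asymptotics of Lemma 3.1. Uniqueness, followed by finitely many further uses of (7), gives
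$$(\alpha_{t_*+j}^2,\ b_{t_*+j})\to(u_j,\beta_j)\quad\text{for every fixed }j.\tag{8}$$
Together with (7), this proves the first claim of Theorem 4.1.

### B.3 Proof of Theorem 4.1(a)

Here $u_j\to0$ and $0<\mu(\beta_\infty)<2$. Let $T=t_*+2\lceil\log^2n\rceil$, and apply (8) with a large fixed $j$. From time $t_*+j$ to $T$, (7) inductively gives
$$|\alpha^+|\le(1-\kappa)|\alpha|+\widetilde O(\xi^2),$$
while $b_t$ moves by $O(u_j)+o(1)$. Thus $\sum_{\tau\le t\le T}|\alpha_t|=O(1)$, and Lemma B.2 holds through time $T$. Letting $j$ grow shows that $b_T\to\beta_\infty$. During the last $\lceil\log^2n\rceil$ steps, $\|A\|=\widetilde O(\xi)$.

**Step 1: one threshold per neuron.** Set $B_{r,\tau}=0$ and $B_r^+=B_r+k(A_r\bar e)_+$. Since $s$ is bounded below, $A_r$ and $\bar e$ have the same sign unless both are $\widetilde O(\xi)$. Hence, entrywise,
$$B^+=B+k\bar eA+\widetilde O(\xi^2),\qquad B=b\mathbf 1+\widetilde O(\xi).\tag{9}$$
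Let $\rho$ be the norm of the matrix with entries $h_{ri}-(g_{ri}-B_r)_+$. Then $\rho_\tau=O(\xi^{4/3})$. Lemma C.2 with $x^\circ=k(A_r\bar e)_+$ gives
$$\rho^+\le\rho+k\|A\|\,\|Pe\|+\widetilde O(\xi^{4/3}).\tag{10}$$

Linearize $(g_{ri}-B_r)_+$ in $B_r$ at $b$. The remainder is at most $|B_r-b|$, and it vanishes unless $|g_{ri}-b|\le|B_r-b|$. By Lemma C.1, this occurs for a fraction $\widetilde O(\xi)$ of each row. So
$$\|h-H_b+{\rm diag}(B-b\mathbf 1)D_b\|\le\rho+\widetilde O(\xi^{3/2}).\tag{11}$$
As $\|D_bP\|_{\rm op}=O(\xi)$, it follows that
$$\|(h-H_b)P\|_{\rm op}\le\rho+\widetilde O(\xi^{3/2}).\tag{12}$$

For $V\in\mathbb R^m$, define the seminorm $[V]=\sup_{\beta\ge0}\|PH_\beta^*V\|$. It measures how much $V$ distinguishes between examples. Lemma C.1 gives
$$[V]\le C\xi\|V\|,\qquad [\mathbf 1]+[A_0]+[H_\beta\mathbf 1]=\widetilde O(\xi^3).\tag{13}$$
By (1) and (12),
$$\|Pe\|\le[A]+\big(\rho+\widetilde O(\xi^{3/2})\big)\|A\|+\xi^3.\tag{14}$$
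Lemma B.2 and (13) give $[A]=\widetilde O(\xi^2)$. Substitute (14) into (10), and use $\sum_{\tau\le t\le T}\|A_t\|^2=O(1)$. This yields $\rho=\widetilde O(\xi^{4/3})$, and then $\|Pe\|=\widetilde O(\xi^{4/3})$, through time $T$.

**Step 2: the residual left by the spike.** By (11) and the row averages of $D_b$,
$$A^+=A-k\bar e\,\big(H_b\mathbf 1-p\,(B-b\mathbf 1)\big)+\widetilde O(\xi^{4/3}).$$
With (9) and (13), this gives
$$[A^+]+[B^+]\le(1+k|\bar e|)\,([A]+[B])+\widetilde O(\xi^{7/3}).$$
Lemma B.1 gives $[A_\tau]=\widetilde O(\xi^3)$, and the sum of the $|\bar e_t|$ is $O(1)$. So $[A]=\widetilde O(\xi^{7/3})$ through time $T$.

During the last $\lceil\log^2n\rceil$ steps, (14) now gives $\|Pe\|=\widetilde O(\xi^{7/3})$. On those steps, (6) gives $\bar e^+=(1-\mu)\bar e+\widetilde O(\xi)\|e\|$. Therefore
$$\|e_T\|=\widetilde O(\xi^{7/3}).$$

For any $x\in\mathbb R^n$, Lemma C.1 gives $\|H_{b_T}x\|\ge\kappa(|\bar x|+\xi\|x\|)$. Lemma B.2 and (12) give
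$$\|(h_T-H_{b_T})x\|\le\widetilde O(\xi)|\bar x|+\widetilde O(\xi^{4/3})\|x\|.$$
Consequently $h=h_T$ satisfies
$$\|hx\|\ge\kappa\xi\|x\|\quad\text{for all }x,\qquad k\|h\|_{\rm op}^2=\mu(\beta_\infty)+o(1).\tag{15}$$

**Step 3: convergence.** For $t\ge T$, assume inductively that
$$\|h_t-h_T\|+\|A_t-A_T\|\le\xi^{7/6},\qquad \|e_t\|\le\|e_T\|.$$
Then (15) holds for $h_t$, with a smaller $\kappa$. Write $h^+-h=\chi\odot(z^+-z)$ with $\chi_{ri}\in[0,1]$. Let $M$ be the diagonal matrix with
$$M_{ii}=k\,\mathbb E_rA_r^2\chi_{ri}1\{z_{ri}>0\}\in[0,\widetilde O(\xi^2)].$$
In the last term of the first identity in (6), the contributions of $\Gamma-I$ and of $A^+-A$ are $\widetilde O(\xi^{10/3})\|e\|$. So
$$e^+=(I-S)e+o(\xi^2)\|e\|,\qquad S=kh^*h+M,\qquad 0\preceq S\preceq(2-\kappa)I .$$
Now $\|(I-S)e\|^2\le\|e\|^2-\kappa k\|he\|^2$. With (15), this implies
$$\|e^+\|\le\|e\|-\kappa'\xi\|he\|\le(1-\kappa''\xi^2)\|e\|.$$

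Summing from time $T$ gives $\sum\|he\|=\widetilde O(\xi^{4/3})$ and $\sum\|e\|=\widetilde O(\xi^{1/3})$. By (1) and (6), both $A$ and $h$ move by $\widetilde O(\xi^{4/3})$ in total. This closes the induction.

The loss therefore decays geometrically, and the updates of all weights are summable. The two limits in the theorem follow from (2), (15), Lemma B.2 and the continuity of $\beta_\infty$. ∎

### B.4 Proof of Theorem 4.1(b)

Now $\Gamma=I$. Call a pair $(r,i)$ *dead* if $z_{ri}\le0$. By (1), the preactivation of a dead pair never changes.

**Step 1: the state after the spike.** Let $d_t=\max_{r,i}|h_{ri}-(g_{ri}-b_t)_+|$, so $d_0=0$. The column averages in Lemma C.1 give
$$|e_i-s\alpha|\le d\max_r|A_r|+\widetilde O(\xi).$$
By Lemma C.2, $d^+\le(1+k\max_rA_r^2)\,d+\widetilde O(\xi)$. This also holds before $\tau$, where $A_r=O(\xi)$. Thus $d_t=\widetilde O(\xi)$ up to time $t_*+j$, for every fixed $j$.

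Fix $\epsilon>0$, small in terms of $k$ and $u_\infty$. Take a large fixed $j$ and let $T=t_*+j+1$. The step before $T$ lowers each live preactivation by $ks_ju_j+o(1)$, a positive constant. So every pair with $g_{ri}\le b_{T-1}$ is dead at time $T$.

Flipping the signs of $a$ and $y$ if necessary, we have at time $T$, for all $r$ and $i$,
$$A_r>0,\qquad \tfrac34u_\infty\le A_r^2\le2u_\infty,\qquad h_{ri}\le\log m,$$
$$\max\big\{\|h_r\|,\ \mathbb E_rh_{ri},\ \mathbb E_r1\{z_{ri}>0\},\ \|e\|\big\}\le\epsilon .$$

**Step 2: identities.** Put $x_{ri}=kA_re_i$. Then $h^+_{ri}=h_{ri}-\chi_{ri}x_{ri}$, where $\chi_{ri}$ equals $0$ for a dead pair, $h_{ri}/x_{ri}$ for a pair that dies at this step, and $1$ otherwise. Equation (6) becomes
$$e^+=(I-kh^*h-M)e,\qquad M={\rm diag}\big(k\,\mathbb E_rA_r^+A_r\chi_{ri}\big).$$
If $M\succeq0$ and $kh^*h+M\preceq I$, then
$$\|e^+\|^2\le\|e\|^2-k\|he\|^2-\langle e,Me\rangle.\tag{16}$$

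Let $Q_r=A_r^2-\|h_r\|^2$. This is the layer imbalance of [5], restricted to live coordinates. Each entry satisfies $0\le(h^+)^2-h^2+2xh\le2\chi x^2$. Hence
$$-2\,\mathbb E_i\chi_{ri}x_{ri}^2\le Q_r^+-Q_r\le k^2(he)_r^2.\tag{17}$$

**Step 3: induction.** We claim that $A_r>0$, $Q_r\ge u_\infty/2$ and (16) hold at all times from $T$ on. Assume the first two through time $t$, and (16) before time $t$. Then $\|e\|\le\epsilon$ and $\|h_r\|\le A_r$, so $A_r^+/A_r\in[1/2,3/2]$. In particular $A_{r,t+1}>0$. Put $T_1=T+\lceil m^{1/2}n^{1/4}\rceil$.

*Times up to $T_1$.* All predictions are nonnegative, so $e_i\ge-(mn)^{-1/2}$. The total upward movement of each $A_r$ and each $h_{ri}$ is therefore $O(n^{-1/4})$. It follows that $\|h\|\le2\epsilon$, $|x_{ri}|=O(1)$ and $\chi_{ri}\ge h_{ri}/(2\log m)$. Thus
$$M_{ii}\ge\frac{\kappa\,(h^*A)_i}{\log m}\ge\frac{\kappa\,(|e_i|-(mn)^{-1/2})}{\log m}.$$
While $\|e\|\ge2(mn)^{-1/2}$, Jensen's inequality gives $\langle e,Me\rangle\ge\kappa\|e\|^3/(2\log m)$. By (16), $1/\|e\|$ then grows by at least $\kappa/(4\log m)$ per step. So, if $t\ge T_1$,
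$$m\|e_{T_1}\|^2=\widetilde O(n^{-1/2}).\tag{18}$$

*Times after $T_1$.* Nonnegativity gives
$$m\|h^*A\|^2\ge\mathbb E_rA_r^2\|h_r\|^2\ge u_\infty\|h\|^2/2 .$$
By (1), (16) and (18), the left side is $o(1)$. So again $\|h\|\le2\epsilon$.

*Inequality (16) at time $t$.* Sum the upper bound in (17), average over the neurons alive on example $i$ at time $T$, and use (16). This gives
$$0\le M_{ii}\le\tfrac32k\,\big(2u_\infty\epsilon+k\epsilon^2+\|h_t\|^2\big)=O(\epsilon).$$
So (16) holds at time $t$.

*The imbalance at time $t+1$.* We sum the lower bound in (17). Before $T_1$, the sum of $\chi_{ri}|x_{ri}|$ is the total variation of $h_{ri}$, which is at most $h_{ri,T}+o(1)$. These steps lower $Q_r$ by $O(\epsilon)$.

From $T_1$ on, we use $\mathbb E_i\chi_{ri}x_{ri}^2\le2km\langle e,Me\rangle$. By (16) and (18), these steps lower $Q_r$ by $o(1)$ in total. Hence $Q_{r,t+1}\ge u_\infty/2$, and the induction closes.

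**Step 4: limits.** The bound on $\|h\|$, with (16) and (17), bounds $A$. Dead preactivations are frozen, as are the components of $w_r$ orthogonal to the data. So all weights are bounded.

If every pair in column $i$ eventually dies, then $f(x_i)=0$ from some time on. Otherwise some $\chi_{ri}$ equals 1 forever, and $M_{ii}\ge ku_\infty/(4m)$. Then (16) forces $e_i\to0$. Since predictions are nonnegative, this second case is impossible when $y_i<0$. ∎

### B.5 Proof of Corollary 4.1

Part (a) follows directly from Theorem 4.1. Since labels of both signs occur, the theorem also gives $\pi_n=\Pr(\omega_0\in\mathcal S_c)+o(1)$. The set $\log\mathcal S_c$ is periodic and has a discrete boundary. So (b) follows from the limit law in Section B.1.

A nonempty open periodic set contains an interval of fixed length in each period. The density of $\log(Z-\sqrt{2\pi}\bar y)^2$ is bounded below on compact sets, uniformly in $|\bar y|\le1$. Hence every translate of such a set has probability bounded away from zero. Parts (c) and (d) now follow from Theorem 3.1. Part (c) uses only case (a) of Theorem 4.1. ∎

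## C Technical Lemmas

**Lemma C.1 (Initialization).** *With probability $1-o(1)$, we have $\max|g_{ri}|\le\log m$, and the following hold uniformly over all real $x$ and all $\beta,\beta'\ge0$.*

**(a)** *Every row average of $D_x$, of $H_\beta$ and of the entrywise square of $H_\beta$ is within $\xi\log^3m$, up to a constant factor, of $p(x)$, $s(\beta)$ and $q(\beta)$ respectively. Every column average is within $\widetilde O(\xi^3)$ of the same value.*

**(b)** *With $v(\beta,\beta')={\rm Cov}((Z-\beta)_+,(Z-\beta')_+)$,*
$$\|H_\beta^*H_{\beta'}-s(\beta)s(\beta')\Pi-\xi^2v(\beta,\beta')I\|_{\rm op}=\widetilde O(\xi^3).$$

**(c)** *We have $\|H_\beta-s(\beta)J\|_{\rm op}+\|D_\beta P\|_{\rm op}=O(\xi)$ and $|\mathbb E_rA_{r,0}|+\|H_\beta^*A_0\|=\widetilde O(\xi^3)$. Also $\|z_{r,0}-g_r\|=O(\xi^{4/3})$ for every $r$.*

*Proof.* The bound on $\max|g_{ri}|$ and the bound $\max_r\|g_r\|\le2$ follow from Gaussian tails and a union bound.

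Consider $N$ independent samples and a class of events of VC dimension $V$. The probability that some frequency deviates from its mean by more than $\epsilon$ is at most $8(N+1)^Ve^{-N\epsilon^2/32}$ [14]. Take $\epsilon=N^{-1/2}\log m$, and apply this bound to three classes:

- the events $\{g_{ri}>x\}$ within each row;
- the events $\{g_{ri}>x,\ g_{rj}>x'\}$ within each pair of columns;
- the events $\{g_{ri}>x,\ a_r=\pm1\}$ within each column, for either sign.

A union bound makes all these estimates hold together. Now integrate over the thresholds, using $H_\beta=\int_\beta^\infty D_x\,dx$ and $(g-\beta)_+^2=\int_\beta^\infty2(x-\beta)1\{g>x\}\,dx$. Thresholds above $\log m$ contribute negligibly. This gives (a) and the bounds involving $A_0$.

It also shows that each average $\mathbb E_r(H_\beta)_{ri}(H_{\beta'})_{rj}$ is within $\widetilde O(m^{-1/2})$ of its mean. Since $m^{-1/2}\le\xi^3$, this gives (b), and the analogous statement for $D_\beta$. The operator bounds in (c) follow by expanding the corresponding Gram operators. The last bound follows from $\|\Gamma^{1/2}-I\|_{\rm op}\le\xi^{4/3}$. ∎

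**Lemma C.2 (One ReLU Step).** *For real $z,x,x'$ and nonnegative $h^\circ,x^\circ$,*
$$\big|(z-x\,1\{z>0\}+x')_+-(h^\circ-x^\circ)_+\big|\le|z_+-h^\circ|+|x-x^\circ|+|x'|.$$

*Proof.* Since $x^\circ\ge0$, we have $(z-x^\circ1\{z>0\})_+=(z_+-x^\circ)_+$. Compare both terms on the left with this quantity, and use that the ReLU is 1-Lipschitz. ∎
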